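# The Price of the Integrability Obstacle in Immersion and Invariance Estimation: Matching Bounds for Plants With Known Input Gain

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the transposed regressor is a Jacobian matrix, immersion and invariance (I&I) adaptation bounds the prediction-error energy by a multiple of $R^2$, where $R$ is the initial parameter error. This paper determines what is lost when it is not. The plant is $\dot x=\Phi(x)\theta+u$, with a $C^2$ regressor and a measured state confined to a compact convex set, and the energy is maximized over inputs. We define an integral $D(\theta)$ that measures how far a scalar partial differential inequality is from being solvable. Every estimator of linear growth, whatever its order, incurs energy at least $cR^2(1+D(\theta))$ for large $R$. One explicit estimator attains this order for every regressor and parameter, without excitation, a parameter bound, or the solution of a partial differential equation. In the wider class of forward complete estimators, a quadratic bound is attainable if and only if no combination of the regressor's columns has an orbit that stays in the set with positive mean speed. If such an orbit exists, the optimal order under linear growth is $R^2\ln R$. For linear plants the criterion is an eigenvalue test.

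**Index Terms**—Immersion and invariance, integrability obstacle, dynamic scaling, fundamental limitations, adaptive attitude control.

## I. Introduction

Adaptive controllers are judged by their transients as well as by their limits. In attitude tracking, for instance, the reference is seldom persistently exciting, and one wants the loop to behave as if the parameters were known even though they are never identified. Immersion and invariance (I&I) adaptation [2], [3], like the related algorithms in finite form [4], was developed for this purpose. It adds a function of the state to the parameter estimate and thereby realizes a gradient flow of the prediction error without differentiating a measurement. The perturbation acting on the target dynamics then has energy at most a constant times the squared initial parameter error, whatever the input.

The added function must solve a partial differential equation (PDE), which is possible only if the transposed regressor is a Jacobian matrix. Gyroscopic terms already violate this condition. Three responses to this *integrability obstacle* have been pursued. The PDE can be relaxed to a monotonicity condition [5]. The regressor can be filtered [6], in which case the estimator bounds a filtered error. Finally, an approximate solution can be combined with a state filter and a dynamic scaling factor [7]–[9], and the energy bound then involves the final value of that factor.

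Shao, Hu, Li, Shi and Yi [1] sought to remove the remaining cost through a bounded scaling factor that appears only in the analysis; see also [10]. This would restore the quadratic bound with constant gains. Their factor is built from $f(r)=f_{\rm m}\tanh r+1$, and their law for $r$ gives $\frac{d}{dt}\sqrt{\ln f(r)}=\frac{\gamma}{2}|\Psi|^2$, where $\Psi$ is the error in the PDE. Since $f$ is bounded, $r$ exists only while $\int|\Psi|^2$ stays below a constant fixed by the design. This is not established in [1] for large initial errors. It therefore remains open whether the obstacle belongs to particular designs or to the estimation problem itself.

We settle this question for plants with known input gain on compact convex domains. For estimators of linear growth, we find the optimal worst-case energy, up to constant factors, for each regressor and each large parameter. For forward complete estimators, we give a necessary and sufficient condition for a quadratic bound. The deciding property is recurrence of the vector fields spanned by the regressor. Some non-integrable regressors cost only a constant factor, whereas a single periodic orbit rules out the quadratic bound.

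To our knowledge, the obstacle has not previously been given a design-independent lower bound. Jenkins *et al.* [11] exhibit slow large-error transients for particular adaptive laws, and Diehl, Friz and Mai [12] study the sensitivity of likelihood estimators to the observed path. Our estimator takes its state filter and approximate PDE solution from [7]. It replaces scaling by a leakage related to the $e$-modification [13] and by a gain-doubling rule. The duality behind our lower bound adapts ideas from weak KAM theory [14] and from auxiliary-function bounds on time averages [15].

Section II formulates the problem. Section III constructs the estimator and proves the main theorem. Section IV draws consequences, including an anti-unwinding attitude controller, and Section V computes the optimal order in examples.

## II. Problem Formulation and Preliminaries

The symbol $|\cdot|$ denotes the Euclidean norm or its induced matrix norm, and $[a]_+=\max\{a,0\}$. Unless stated otherwise, $C$ is a constant that depends only on the regressor and the domain and may change from line to line.

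### A. Plant Dynamics

Consider
$$\dot x=\Phi(x)\theta+u, \tag{1}$$
where $x,u\in\mathbb R^n$ are available and $\theta\in\mathbb R^p$ is constant and unknown. Known drift terms and any prior guess of the parameter are absorbed into $u$. Thus $R=|\theta|$ is the error of the prior guess.

**Assumption 1.** The set $X\subset\mathbb R^n$ is compact and convex, with nonempty interior and diameter $d_X$. The regressor $\Phi$ is $C^2$ near $X$, and its columns are linearly independent over $\mathbb R$ as vector fields on $X$.

After multiplication by a cutoff function equal to one near $X$, we regard $\Phi$ as a compactly supported $C^2$ function on $\mathbb R^n$. Let $\phi\ge1$ bound $|\Phi|$, and let $\ell\ge1$ be a Lipschitz constant of $\Phi$.

### B. Estimator Classes

A *record* is a pair $(x,u)$ on an interval $[0,T]$, with $x$ Lipschitz and $X$-valued and $u$ bounded and measurable. It is an *experiment for $\theta$* if (1) holds almost everywhere. An *estimator* is any causal map from records to measurable signals $\hat\theta(t)$.

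Some restriction is needed, because an estimator that differentiates $x$ reads off $\Phi\theta$ directly. We restrict only the size of the response.

**Definition 1.** An estimator is *forward complete* if, for all $T,B>0$, its output on $[0,T]$ is bounded uniformly over records with $|u|\le B$. It has *linear growth* if there is $L>0$ such that, on every record,
$$|\hat\theta(t)|\le L\Big(e^{Lt}+\int_0^te^{L(t-s)}|u(s)|\,ds\Big). \tag{2}$$

Consider $\dot\eta=f(\eta,x,u)$, $\hat\theta=\beta(\eta,x)$, of any order, with $f$ locally Lipschitz, $\beta$ continuous, and $\eta(0)$ in a bounded set. This estimator is forward complete whenever bounded measurable signals $(x,u)$ cannot cause finite escape [16, Proposition 5.1]. By Gronwall's inequality, it has linear growth if
$$|f|\le c(1+|\eta|+|u|),\qquad |\beta|\le c(1+|\eta|)$$
on its reachable set. Static I&I estimators and constant-gain filtered gradient estimators are of this kind.

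### C. Estimation Objective

With $\tilde\theta=\hat\theta-\theta$, define the worst-case energy
$$\mathcal E(\theta)=\sup\int_0^T|\Phi(x)\tilde\theta|^2\,dt, \tag{3}$$
where the supremum is over all experiments for $\theta$, of all durations.

Suppose that $\partial\mu/\partial x=\Phi^\top$. The classical estimator
$$\hat\theta=\eta+\mu(x),\qquad \dot\eta=-\Phi^\top(u+\Phi\hat\theta),\qquad \hat\theta(0)=0$$
gives $\dot{\tilde\theta}=-\Phi^\top\Phi\tilde\theta$, and hence $\mathcal E(\theta)\le R^2/2$. Our objective is the smallest attainable order of $\mathcal E$ when no such $\mu$ is assumed.

### D. Definitions and Lemmas

For a unit vector $z\in\mathbb R^p$, write $F_z(x)=\Phi(x)z$.

**Definition 2.** The *defect* in direction $z$ at gain $M>0$ is
$$\varepsilon_z(M)=\inf_\psi\ \max_{x\in X}\big[\,|F_z(x)|^2-\nabla\psi(x)\cdot F_z(x)\big]_+, \tag{4}$$
where $\psi\in C^1(\mathbb R^n)$ ranges over functions with $|\nabla\psi|\le M$ on $X$. For $\theta=Rz$, set
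$$D(\theta)=\int_1^{\max\{1,R\}}\varepsilon_z(M)\,\frac{dM}{M}. \tag{5}$$

The defect is nonincreasing in $M$ and lies in $[0,\phi^2]$, so $D(\theta)\le\phi^2\ln R$ for $R\ge1$. In the integrable case, $\psi=z^\top\mu$ gives zero defect for $M\ge\phi$, and $D$ is bounded.

**Definition 3.** The regressor is *recurrent in direction $z$* if some solution of $y'=F_z(y)$ remains in $X$ for all positive times and satisfies
$$\alpha:=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau|F_z(y(s))|^2\,ds>0. \tag{6}$$
It is *recurrent* if this holds in some direction.

A nonconstant periodic orbit in $X$ is the simplest instance. The next two lemmas relate the defect to motions of the plant.

**Lemma 1.** If $\varepsilon_z(M)>0$, then for every $\tau>0$ there is a Lipschitz path $y:[0,\tau]\to X$ such that
$$\int_0^\tau|F_z(y)|^2ds\ge\frac{\tau\,\varepsilon_z(M)}2,\qquad \int_0^\tau|y'-F_z(y)|\,ds\le\frac{\phi^2\tau}{M}. \tag{7}$$

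*Proof:* See Appendix A.

**Lemma 2.** If $\Phi$ is recurrent in direction $z$, then $\varepsilon_z(M)\ge\alpha$ for all $M$. If $\Phi$ is not recurrent, then $\bar\varepsilon(M):=\sup_{|z|=1}\varepsilon_z(M)\to0$ as $M\to\infty$.

*Proof:* See Appendix B.

## III. Adaptive Estimator Design

The estimator has a continuous part and a rule for raising one scalar gain. Neither uses the functions $\psi$ of (4), which enter only the proofs.

### A. State Filter and Leakage

Let $e=x-\hat x$ and $\Psi=\Phi(\hat x)-\Phi(x)$. Define
$$
\begin{aligned}
\dot{\hat x}&=u+\Phi(x)\hat\theta+ke, &&\hat x(0)=x(0),\\
\hat\theta&=\eta+\Phi(\hat x)^\top e,\\
\dot\eta&=k\Phi(\hat x)^\top e-\Big(\frac{d}{dt}\Phi(\hat x)\Big)^{\!\top}e-|\Psi|^2\hat\theta, &&\eta(0)=0,
\end{aligned}\tag{8}
$$
where $k\ge1$. The derivative of $\Phi(\hat x)$ is computed from the first line, so $\dot x$ is not needed.

Along an experiment, put $v=\Phi(x)\tilde\theta$. Then
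$$\dot e=-ke-v,\qquad \dot{\tilde\theta}=-(\Phi(x)+\Psi)^\top v-|\Psi|^2\hat\theta. \tag{9}$$
Young's inequality and the identity $|\tilde\theta|^2-2\tilde\theta^\top\hat\theta=R^2-|\hat\theta|^2$ yield
$$\frac{d}{dt}|\tilde\theta|^2\le-|v|^2+|\Psi|^2\big(R^2-|\hat\theta|^2\big), \tag{10}$$
$$\frac{d}{dt}|e|^2\le-k|e|^2+\frac{|v|^2}{k}. \tag{11}$$

If $|\tilde\theta|>2R$, then $|\hat\theta|>R$ and the right side of (10) is nonpositive. Since $|\tilde\theta(0)|=R$ and $e(0)=0$, it follows that
$$|\tilde\theta|\le2R,\qquad |v|\le2\phi R,\qquad |e|\le2\phi R. \tag{12}$$
Because of the leakage, $\int|\Psi|^2$ enters the energy bound linearly. Under dynamic scaling it enters through an exponential.

### B. Gain Update

Fix a nondecreasing function $h:[1,\infty)\to[1,\infty)$ with $h(s)\ge2s$. Start from $k=1$ and $\sigma=0$. Between integer times, keep $k$ constant and let $\dot\sigma=k|\Psi|^2$. At time $j+1$, compute
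$$U_j=\int_j^{j+1}|u|\,dt,\qquad K_j=\max\Big\{k(j),\ U_j,\ \max_{[j,j+1]}|\hat\theta|\Big\},$$
and apply the rule
$$\text{if }\sigma\ge1:\qquad k\leftarrow h(K_j),\quad\sigma\leftarrow0. \tag{13}$$
Here $k(j)$ is the value after any update at time $j$. The interval $[j,j+1]$ is called *active* if it ends with an update, and *quiet* otherwise. The signals $\hat\theta$ and $e$ are continuous across updates.

**Lemma 3.** The estimator (8), (13) is defined on every record and is forward complete. It has linear growth if $h(s)=2s$.

*Proof:* The matrix $\Phi(\hat x)$ and its derivative vanish unless $\hat x$ lies in a fixed compact set, where $|e|\le C$. Hence, on any record,
$$|\hat\theta-\eta|\le C,\qquad |\dot\eta|\le C(k+|\eta|+|u|).$$
The equation for $\hat x$ is then a stable linear equation with locally bounded forcing, so solutions do not escape.

Let $N_j=k(j)+|\eta(j)|$. For $t\in[j,j+1]$, Gronwall's inequality bounds $|\eta(t)|$ and $|\hat\theta(t)|$ by $C(N_j+\int_j^t|u|)$. Therefore
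$$N_{j+1}\le C(N_j+U_j)+h\big(C(N_j+U_j)\big).$$
Induction gives forward completeness. For $h(s)=2s$ the recursion is linear and gives (2). ∎

### C. Matching Upper and Lower Bounds

**Theorem 1.** Consider (1) under Assumption 1, and write $R=|\theta|$.

1. With $h(s)=2s$, the estimator (8), (13) has linear growth and satisfies, for every $\theta$,
$$\mathcal E(\theta)\le CR^2\big(1+D(\theta)\big). \tag{14}$$
In every experiment, $|\tilde\theta|\le2R$ and $k\le C(1+R^2+\sup_jU_j)$.

2. For every estimator of linear growth there are $c,R_0>0$, depending only on $L$, $\Phi$ and $X$, such that
$$\mathcal E(\theta)\ge cR^2\big(1+D(\theta)\big)\qquad\text{whenever }R\ge R_0. \tag{15}$$

3. A forward complete estimator with $\sup_{\theta\ne0}\mathcal E(\theta)/R^2<\infty$ exists if and only if $\Phi$ is not recurrent. If $\Phi$ is recurrent in direction $z$, every forward complete estimator satisfies $\limsup_{R\to\infty}\mathcal E(Rz)/R^2=\infty$, and the optimal order of $\mathcal E(Rz)$ under linear growth is $R^2\ln R$.

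*Proof:* Steps 1–4 concern (8), (13) in a fixed experiment on $[0,T]$, with $\theta=Rz$. Steps 1–3 hold for every admissible $h$.

*Step 1: After the gain is large.* Suppose that $k(j)\ge\kappa\ge\max\{1,2\ell R\}$ at an integer $j$. By (12), any interval of length at most one contributes at most $4\phi^2R^2$ to $\int|v|^2$. If $j+1\le T$, then (9) and (12) give
$$|e(j+1)|\le2\phi R\,(e^{-\kappa}+\kappa^{-1})\le4\phi R/\kappa.$$
Put $I=\int_{j+1}^T|v|^2$. Since $k$ never decreases, (11) gives
$$\int_{j+1}^Tk|e|^2dt\le\frac{16\phi^2R^2}{\kappa^2}+\frac I\kappa. \tag{16}$$
Now integrate (10), using $|\Psi|\le\ell|e|$ and $\ell^2R^2\le\kappa^2/4$:
$$I\le4R^2+\frac{\kappa^2}4\int_{j+1}^T|e|^2dt\le4R^2+4\phi^2R^2+\frac I4.$$
Consequently,
$$\int_j^T|v|^2dt\le CR^2. \tag{17}$$

If $2\ell R\le1$, then (17) applies with $j=0$ and bounds the whole energy. Otherwise, let $m\le T$ be the largest integer with $k(m)<2\ell R$. The energy on $[m,T]$ is at most $CR^2$, so it remains to treat $[0,m]$.

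*Step 2: Quiet intervals.* Let $j_1<\dots<j_N$ be the left endpoints of the active intervals in $[0,m]$, and put $\delta_i=K_{j_i}/(\ell R)$. The update rule gives
$$K_{j_1}\ge1,\qquad K_{j_{i+1}}\ge h(K_{j_i})\ge2K_{j_i},\qquad K_{j_N}<\ell R. \tag{18}$$
Hence $\delta_i\le2^{i-N}$, and $2^{N-1}<\ell R$ if $N\ge1$.

Each maximal block of quiet intervals begins with $\sigma=0$ and ends with $\sigma<1$. On a block preceded by $i$ updates, $k\ge2^i$, so $\int|\Psi|^2\le2^{-i}$ there. Integrating (10) over all blocks and telescoping gives
$$\int_{\rm quiet}|v|^2dt\le3R^2+\sum_{i=1}^N\big(|\tilde\theta(j_i+1)|^2-|\tilde\theta(j_i)|^2\big).$$
Across the $i$th active interval, $\tilde\theta$ changes by at most $2K_{j_i}$. By (12), the $i$th summand is at most $8RK_{j_i}=8\ell R^2\delta_i$. Thus
$$\int_{\rm quiet}|v|^2dt\le(3+16\ell)R^2. \tag{19}$$

*Step 3: Active intervals.* Let $\psi$ be admissible in (4) at gain $M$, and let $\varepsilon'$ be the corresponding maximum. Along (1),
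$$\frac d{dt}\psi(x)\ge R\big(|F_z(x)|^2-\varepsilon'\big)-M|u|.$$
By convexity of $X$, the oscillation of $\psi$ on $X$ is at most $Md_X$. Integrate over the $i$th active interval and take the infimum over $\psi$:
$$\int_{j_i}^{j_i+1}|\Phi\theta|^2dt\le R^2\varepsilon_z(M)+RM(d_X+K_{j_i})\le R^2\big(\varepsilon_z(M)+CM\delta_i\big).$$
On this interval, $|v|^2\le2|\Phi\theta|^2+2\phi^2\ell^2R^2\delta_i^2$. Choose $M=\delta_i^{-1/2}$. The sums of $\delta_i^{1/2}$ and $\delta_i^2$ are bounded by geometric series. Together with Steps 1 and 2, this gives
$$\int_0^T|v|^2dt\le CR^2+2R^2\sum_{i=1}^N\varepsilon_z(\delta_i^{-1/2}). \tag{20}$$
For $N\ge1$, monotonicity of the defect bounds the last sum by
$$\sum_{i=0}^{N-1}\varepsilon_z(2^{i/2})\le\phi^2+\frac2{\ln2}\int_1^{\sqrt{\ell R}}\varepsilon_z(M)\frac{dM}M\le C\big(1+D(\theta)\big),$$
where we used $\sqrt{\ell R}\le\max\{\ell,R\}$. This proves (14).

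*Step 4: Boundedness of the gain.* Take $\kappa=C_0(1+R^2)$ with $C_0$ large. If $k(j)\ge\kappa$, then (16) and (17) imply $\int_{j+1}^Tk|\Psi|^2<1$. At most two updates can therefore occur after time $j$: one at $j+1$ and one later. Apply this to the first such $j$. Since $|\hat\theta|\le3R$, the choice $h(s)=2s$ gives $k\le8\max\{\kappa,3R,\sup_jU_j\}$. With (12) and Lemma 3, statement 1 follows.

*Step 5: A quadratic lower bound.* Now consider any estimator satisfying (2). By Assumption 1,
$$b:=\min_{|z|=1}\max_{x\in X}|F_z(x)|>0.$$
Hold the state at a point $x_0$ with $|F_z(x_0)|\ge b$, using $u=-\Phi(x_0)\theta$. For $t\le t_0\le1$, (2) gives $|\hat\theta(t)|\le Le^L(1+\phi Rt_0)$.

Choose $t_0=\min\{1,b/(4Le^L\phi^2)\}$ and $R_0=\max\{1,4Le^L\phi/b\}$. For $R\ge R_0$ we have $|\Phi\hat\theta|\le bR/2$ on $[0,t_0]$, and hence
$$\mathcal E(\theta)\ge t_0b^2R^2/4. \tag{21}$$

*Step 6: An experiment with geometrically increasing inputs.* Assume $D(\theta)>0$, since otherwise (21) suffices. Put $Q=2e^{2L}$. Let $N\ge0$ now denote the largest integer such that $Q^N\le R$ and $\varepsilon_z(Q^N)>0$. By monotonicity,
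$$D(\theta)\le(\ln Q)\sum_{i=0}^N\varepsilon_z(Q^i). \tag{22}$$

Let $y_i$ be the path of Lemma 1 for $M=Q^i$ and $\tau=R$. The experiment runs through the stages $i=N,N-1,\dots,0$. In stage $i$, the state first moves along a segment to $y_i(0)$ in time $1/R$. It then follows $t\mapsto y_i(Rt)$ for one unit of time. Define $u=\dot x-\Phi(x)\theta$ throughout.

Each stage lasts at most two units of time. The segment contributes at most $d_X+\phi$ to $\int|u|$. By (7) and $RQ^{-i}\ge1$, with $c_1=d_X+\phi+\phi^2$,
$$\int_{{\rm stage}\ i}|u|\,dt\le c_1RQ^{-i},\qquad \int_{{\rm stage}\ i}|\Phi\theta|^2dt\ge\frac{R^2}2\varepsilon_z(Q^i).$$
During stage $i$, (2) therefore gives
$$|\hat\theta|\le L\Big[(Q/2)^{N-i+1}+\sum_{l=i}^N(Q/2)^{l-i+1}c_1RQ^{-l}\Big]\le L(1+c_1)RQ^{1-i}.$$
Summing over the stages, $\int|\Phi\hat\theta|^2\le C_LR^2$, where $C_L$ does not depend on $\theta$. From $|\Phi\tilde\theta|^2\ge\frac12|\Phi\theta|^2-|\Phi\hat\theta|^2$ and (22),
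$$\mathcal E(\theta)\ge\frac{R^2D(\theta)}{4\ln Q}-C_LR^2. \tag{23}$$
A convex combination of (21) and (23), with a small fixed weight on (23), proves statement 2.

*Step 7: The criterion.* Suppose that $\Phi$ is not recurrent. By Lemma 2, there is a nondecreasing function $M(s)\ge2$ with $\bar\varepsilon(M(s))\le1/s$ for $s\ge1$. Use (8), (13) with $h(s)=sM(s)^2$.

In the notation of Step 2, for $i<N$, (18) gives $\delta_i\le K_{j_i}/h(K_{j_i})$. Hence
$$\varepsilon_z(\delta_i^{-1/2})\le1/K_{j_i}\le2^{1-i}.$$
The sum in (20) is then at most $2+\phi^2$, so $\mathcal E(\theta)\le CR^2$. The estimator is forward complete by Lemma 3.

Conversely, let $y$ be as in Definition 3, and fix $T>0$. Choose $\tau_m\to\infty$ along which the average in (6) is at least $\alpha/2$. For $R=\tau_m/T$, the record $x(t)=y(Rt)$, $u=0$ is an experiment for $Rz$ on $[0,T]$. A forward complete estimator satisfies $|\hat\theta|\le B_T$ on all these records, so
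$$\mathcal E(Rz)\ge\tfrac14\alpha TR^2-\phi^2B_T^2T.$$
Thus $\limsup_{R\to\infty}\mathcal E(Rz)/R^2\ge\alpha T/4$ for every $T$.

Finally, Lemma 2 gives $\alpha\ln R\le D(Rz)\le\phi^2\ln R$ for $R\ge1$. The last assertion follows from statements 1 and 2. ∎

## IV. Implications

**1) Adaptation gain and tracking.** Run the estimator in the time variable $\gamma t$, in which the parameter is $\theta/\gamma$, and multiply its output by $\gamma$. Then (14) becomes
$$\mathcal E(\theta)\le\frac C\gamma R^2\big(1+D(\theta/\gamma)\big).$$
The familiar factor $1/\gamma$ is retained, and the extra term vanishes for $R\le\gamma$.

With $u=\dot r-(x-r)-\Phi\hat\theta$, the tracking error obeys $\frac d{dt}(x-r)=-(x-r)-\Phi\tilde\theta$. Any experiment is generated by some Lipschitz reference $r$, found by solving this control law for $r$. Thus $\mathcal E$ is also the worst-case energy of the perturbation to the target dynamics, over references and up to the exit time from $X$.

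**2) Constant gains and bounded scaling factors.** Suppose that an estimator of linear growth has an error of the form $\tilde\theta(t)=G(t)\theta$, with $G$ determined by the path $x$. Examples are the static I&I estimator built from an arbitrary $C^1$ function in place of $\mu$, and the constant-gain filtered gradient estimator, both started at zero.

Every Lipschitz path in $X$ belongs to an experiment for every $\theta$, so $\mathcal E(Rz)=R^2\mathcal E(z)$. By (15),
$$\int_1^\infty\varepsilon_z(M)\frac{dM}M=\infty\quad\Longrightarrow\quad\mathcal E(Rz)=\infty\ \text{ for every }R>0.$$
For a recurrent regressor, no relaxation of the PDE can therefore give such a design a finite worst-case energy, even for small parameter errors.

Likewise, suppose that a scaling factor $\rho$ stays between two positive constants independent of $\theta$ and of the experiment, and that $\frac d{dt}|\tilde\theta/\rho|^2\le-c|\Phi\tilde\theta/\rho|^2$. With $\hat\theta(0)=0$, this gives a quadratic bound. By statement 3, no forward complete estimator for a recurrent plant (1) admits such a factor.

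**3) Other control laws.** A controller may avoid the worst experiments by damping the recurrent motion. It cannot do so quickly if that motion is attracting.

Suppose that $F_z$ has a nonconstant, asymptotically stable periodic orbit $\Gamma$ in the interior of $X$. A compact asymptotically stable invariant set admits a smooth strict Lyapunov function [19]. Hence there are $\delta>0$ and a neighborhood of $\Gamma$ in $X$, on which $|F_z|\ge2\delta$, that contains every solution of $y'=F_z(y)+w$ with $|w|\le\delta$ and $y(0)\in\Gamma$.

Take any controller with $|u(t)|\le Le^{Lt}$ while $x$ remains in $X$. For $\theta=Rz$ and $x(0)\in\Gamma$, we have $|\dot x|\ge\delta R$ until time $L^{-1}\ln(\delta R/L)$. For any target velocity $a$ bounded independently of $R$, it follows that $\int|\dot x-a|^2\ge cR^2\ln R$ for large $R$.

**4) When the Jacobian condition is necessary.** Suppose that the span of the columns of $\Phi$ contains, on $X$, all fields $Px+b$ with $P$ symmetric. Then a forward complete estimator with a quadratic bound exists *if and only if* $\Phi^\top$ is a Jacobian matrix on $X$.

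Only necessity needs proof. If $\Phi^\top$ is not a Jacobian, some $F_z$ has a nonsymmetric derivative at an interior point $x_0$. Subtracting a field $Px+b$ gives a member of the span that vanishes at $x_0$ and has a nonzero skew-symmetric derivative there. Choose an invariant plane on which this derivative has eigenvalues $\pm i\nu\ne0$, and let $\Pi$ project onto its orthogonal complement.

Now add $(\Pi+\lambda I)(x-x_0)$. The eigenvalues become $\lambda\pm i\nu$, together with eigenvalues of real part $1+\lambda$. At $\lambda=0$, a simple pair crosses the imaginary axis transversally and no other eigenvalue lies on it. Under these conditions, Hopf's theorem for $C^2$ families [18] gives nonconstant periodic orbits arbitrarily near $x_0$. Hence $\Phi$ is recurrent.

**5) Anti-unwinding tracking with unknown inertia.** In the problem of [1], the unknown inertia also multiplies the acceleration, so Theorem 1 does not apply directly. The leakage nevertheless gives a global energy bound when a lower bound on the inertia is known.

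Consider $J\dot\omega=-\omega\times J\omega+u$, with $J$ constant and $J\succeq J_{\rm m}I$ for a known $J_{\rm m}>0$. Let the reference rate $\omega_r$ be $C^2$ and bounded together with its first two derivatives. Denote the error quaternion by $(q_{ev},q_{e4})$, with $q_{e4}(0)\ne0$, and the body-frame values of $\omega_r,\dot\omega_r$ by $\Omega,\bar\Omega$. Following [1], choose $k_p,\beta>0$ and set
$$\Lambda=\beta\,{\rm sign}\,q_{e4}(0),\qquad s=\omega-\Omega+\Lambda q_{ev},$$
$$a=\bar\Omega-\omega\times\Omega-k_ps-q_{ev}/q_{e4}-\Lambda\dot q_{ev}.$$

Let $\theta\in\mathbb R^6$ list the entries of $J$, and define $Y$ by $Y\theta=Ja+\omega\times J\omega$. Obtain $\hat Y$ by replacing $\omega$ with $\hat\omega$ throughout, and put $e=\omega-\hat\omega$ and $\Psi=\hat Y-Y$. The term $q_{ev}/q_{e4}$ cancels in $\Psi$. Hence $|\Psi|\le\varrho|e|$, where $\varrho=c_0(1+|\omega|+|\hat\omega|)$ for a computable $c_0\ge1$. Use
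$$
\begin{aligned}
u&=Y\hat\theta,\qquad \hat\theta=\eta-\hat Y^\top e,\qquad \dot{\hat\omega}=a+k\varrho^2e,\qquad \dot k=k|\Psi|^2,\\
\dot\eta&=\big(\dot{\hat Y}-k\varrho^2\hat Y\big)^\top e-|\Psi|^2(\hat\theta-\theta_0)/J_{\rm m},
\end{aligned}
$$
with $e(0)=0$, $k(0)=1$, and an arbitrary initial guess $\eta(0)=\theta_0$.

Let $R=|\theta-\theta_0|$ and $v=\dot\omega-a=J^{-1}Y\tilde\theta$. The calculation leading to (10) and (11) gives
$$\frac d{dt}|\tilde\theta|^2\le-v^\top Jv+\frac{|\Psi|^2}{J_{\rm m}}\big(R^2-|\hat\theta-\theta_0|^2\big),\qquad \frac d{dt}|e|^2\le-k|\Psi|^2+|v|^2.$$
Thus $|\tilde\theta|\le2R$. Since $\int_0^t|\Psi|^2=\ln k$,
$$|e|^2+k-1\le\int_0^t|v|^2d\tau\le\frac{R^2}{J_{\rm m}}\Big(1+\frac{\ln k}{J_{\rm m}}\Big).$$
Using $\ln k\le2\sqrt k$, we obtain $k\le C'(1+R)^4$ and $\int|v|^2\le C'R^2\ln(2+R)$, where $C'$ depends only on $J_{\rm m}$.

For $V=-\ln q_{e4}^2+|s|^2/2$, the inequality $-\ln q_{e4}^2\le|q_{ev}|^2/|q_{e4}|$ of [1, Lemma 1] gives
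$$\dot V=-\beta\frac{|q_{ev}|^2}{|q_{e4}|}-k_p|s|^2+s^\top v\le-\min\{\beta,k_p\}V+\frac{|v|^2}{2k_p}.$$
All signals are therefore bounded, $q_{e4}$ stays away from zero, and $V\to0$. This is asymptotic tracking without unwinding, for every initial guess and with no excitation. We do not claim that the logarithm is necessary in this closed loop.

## V. Analytical Examples

### A. Linear Plants

Let $\Phi(x)z=A(z)x$, where $z\mapsto A(z)$ is linear and injective, and let $X$ be the unit ball. Under linear growth, the optimal order of $\sup_{|\theta|=R}\mathcal E(\theta)$ as $R\to\infty$ is

- $R^2\ln R$, if some $A(z)$ has a nonzero purely imaginary eigenvalue;
- $R^2$, otherwise.

In the first case there is a periodic orbit in $X$, and Theorem 1 applies.

For the second case, restrict (4) to $\psi=x^\top Px/2$, with $P$ symmetric and of Frobenius norm $|P|_F\le M$. Writing $A=A(z)$, the minimax theorem gives
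$$\varepsilon_z(M)\le\max_{\Sigma\succeq0,\ {\rm tr}\,\Sigma\le1}\Big(g-\frac M2f\Big),\qquad g={\rm tr}(A\Sigma A^\top),\quad f=|A\Sigma+\Sigma A^\top|_F.$$
If $f=0$, the range of $\Sigma$ is invariant under $A$, and $\Sigma^{-1/2}A\Sigma^{1/2}$ is skew-symmetric on it. Its eigenvalues are imaginary eigenvalues of $A$, so they are zero. Hence $A\Sigma=0$ and $g=0$.

For continuous semialgebraic functions on a compact semialgebraic set, $f^{-1}(0)\subset g^{-1}(0)$ implies $|g|^N\le C|f|$ for some $N\ge2$. This is the Łojasiewicz inequality [17, Corollary 2.6.7]. Applied jointly in $(z,\Sigma)$, it gives $\bar\varepsilon(M)\le CM^{-1/(N-1)}$, so $D$ is bounded.

For $n\ge2$, an unknown triangular matrix thus has quadratic cost, although its regressor is not integrable. A fully unknown matrix has cost $R^2\ln R$.

### B. Gyroscopic Regressors

Consider a rigid body with known inertia $J$ and unknown constant stored momentum $\theta\in\mathbb R^3$:
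$$J\dot\omega=-\omega\times(J\omega+\theta)+\tau.$$
This has the form (1), with $A(z)\omega=J^{-1}(z\times\omega)$. Each $A(z)$ with $z\ne0$ is similar, through $J^{1/2}$, to a nonzero skew-symmetric matrix. On a ball centered at the origin, the optimal order under linear growth is therefore $R^2\ln R$ in every direction.

The regressor ${\rm diag}(\omega_2\omega_3,\omega_3\omega_1,\omega_1\omega_2)$ of the inertia ratios in Euler's equations is also recurrent on such a ball. The direction $z=(-1,1,0)/\sqrt2$ generates the nutation of a symmetric top. Physical inertia ratios are bounded, but the infinite worst-case energy in Implication 2 occurs at every nonzero size of the parameter error in this direction.

### C. Intermediate Orders

Let $p=1$, let $X$ be the unit disc, and for $b>2$ take
$$\Phi(x)=(-x_2,x_1)^\top-g(|x|)\,x,\qquad g(\rho)=\exp(-\rho^{-b}).$$
The choice $\psi=-M|x|^2/2$ gives, for large $M$,
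$$\varepsilon_1(M)\le\max_\rho\,\rho^2[2-Mg(\rho)]_+\le2\big(\ln(M/2)\big)^{-2/b}.$$
Conversely, averaging over the circle of radius $\rho$ removes the rotational part of $\nabla\psi\cdot\Phi$, so $\varepsilon_1(M)\ge\rho^2-M\rho g(\rho)$. The choice $\rho=(2\ln M)^{-1/b}$ gives a lower bound of the same order.

The optimal energy under linear growth is therefore of order $R^2(\ln R)^{1-2/b}$. Every power of the logarithm strictly between zero and one occurs. These regressors are not recurrent, so a forward complete estimator attains $R^2$. The two classes in Definition 1 can thus have different optimal orders.

## VI. Conclusion

For plants of the form (1) on compact convex domains, the optimal worst-case prediction-error energy under linear growth has order $R^2(1+D(\theta))$ for large $R$. One estimator attains it for every regressor without solving a PDE. Forward complete estimators recover the classical quadratic bound exactly when the regressor is not recurrent.

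The results concern orders of growth in noise-free experiments. The gain in (13) never decreases and may drift under persistent noise. A matching lower bound for plants with unknown input gain, including closed-loop attitude tracking with unknown inertia, remains open.

## Appendix A: Proof of Lemma 1

Write $F=F_z$. For a Lipschitz path $y:[0,t]\to X$, put
$$\mathcal A(y)=\int_0^t\big(|F(y)|^2-M|y'-F(y)|\big)ds.$$
Let $\lambda\tau$ be the supremum of $\mathcal A$ over paths of duration $\tau$, which is finite. Cutting a path into pieces of duration $\tau$ and a remainder shows that $\mathcal A(y)-\lambda t\le(\phi^2+|\lambda|)\tau$. Hence
$$w(x)=\sup\{\mathcal A(y)-\lambda t:\ t\ge0,\ y(0)=x\}$$
is finite on $X$.

Precede a path starting at $x'$ by the segment from $x$ to $x'$, traversed in a time tending to zero. This gives $w(x)\ge w(x')-M|x-x'|$, so $w$ is $M$-Lipschitz.

If $x$ is interior, use instead a short arc of the solution $y'=F(y)$, $y(0)=x$. Then
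$$w(x)\ge\int_0^t\big(|F(y)|^2-\lambda\big)ds+w(y(t)).$$
By Rademacher's theorem, $\psi=-w$ therefore satisfies, almost everywhere in the interior of $X$,
$$|\nabla\psi|\le M,\qquad |F|^2-\nabla\psi\cdot F\le\lambda.$$

Extend $\psi$ to a Lipschitz function on $\mathbb R^n$. Let $\chi$ be a smooth probability density supported in the interior of $X$, and for $0<\delta<1$ define the smooth function
$$\psi_\delta(x)=\int\psi\big((1-\delta)x+\delta\xi\big)\chi(\xi)\,d\xi.$$
For $x\in X$, the argument of $\psi$ is interior to $X$ and within $\delta d_X$ of $x$. Thus $|\nabla\psi_\delta|\le M$ and $|F|^2-\nabla\psi_\delta\cdot F\le\lambda+O(\delta)$ on $X$. Letting $\delta\to0$ gives $\varepsilon_z(M)\le[\lambda]_+$.

If $\varepsilon_z(M)>0$, some path of duration $\tau$ therefore has $\mathcal A(y)\ge\tau\varepsilon_z(M)/2>0$. Both inequalities in (7) follow. ∎

## Appendix B: Proof of Lemma 2

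Let $y$ be as in Definition 3, and let $\psi$ be admissible in (4), with corresponding maximum $\varepsilon'$. Integration along $y$ gives
$$\int_0^\tau|F_z(y)|^2ds\le\tau\varepsilon'+Md_X.$$
Hence $\varepsilon'\ge\alpha$, which proves the first assertion.

Suppose that $\bar\varepsilon$ does not tend to zero. Since it is nonincreasing, there are $a>0$ and unit vectors $z_m$ with $\varepsilon_{z_m}(m)\ge2a$ for all integers $m\ge1$. Take the paths of Lemma 1 with $M=\tau=m$, and let $\mu_m$ be their normalized occupation measures. By (7), for every $\psi\in C^1(\mathbb R^n)$,
$$\int|F_{z_m}|^2d\mu_m\ge a,\qquad \Big|\int\nabla\psi\cdot F_{z_m}\,d\mu_m\Big|\le\frac{d_X+\phi^2}{m}\max_X|\nabla\psi|.$$
Along a subsequence, $z_m\to z$ and $\mu_m$ converges weakly to a probability measure $\mu$ on $X$. It satisfies $\int|F_z|^2d\mu\ge a$ and $\int\nabla\psi\cdot F_z\,d\mu=0$ for every such $\psi$.

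Let $f_t$ be the flow of the compactly supported field $F_z$. For $g\in C^1(\mathbb R^n)$, the choice $\psi=g\circ f_t$ gives $\frac d{dt}\int g\circ f_t\,d\mu=0$. Thus $\mu$ is invariant, and orbits starting in its support remain in $X$.

By Birkhoff's theorem, the time averages of $|F_z|^2$ converge $\mu$-almost everywhere to a function whose integral is at least $a$. Some orbit in $X$ therefore satisfies (6), and $\Phi$ is recurrent. ∎
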